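# Metastability of regularized particle filters for stochastic reaction networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a rate parameter of a stochastic reaction network is estimated together with the state, a conventional particle filter degenerates to a single parameter value. The regularized particle filter (RPF) prevents this by adding Gaussian noise of order $M^{-1/2}$ to the parameters of its $M$ particles, and it is known to converge at each fixed time. We determine how long this convergence lasts for regular finite-state networks with one unknown parameter. The particles need a time $\exp(\Theta(M^{2/5}(\log M)^{1/5}))$ to move a fixed distance against the likelihood. The RPF converges uniformly on all horizons of smaller exponential order, and on the infinite horizon if the likelihood is unimodal. In general it does not converge uniformly in time: after a smooth change of parameter, any prescribed isolated local maximum of the likelihood captures all the particles. For an identifiable three-state mass-action network this happens in the original parameter, at every noise intensity. Under the same assumptions, the filter without artificial noise always converges uniformly in time.

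## 1. Introduction

Fluorescence microscopy records only a few of the species in a living cell. The others, and usually some rate parameters, must be inferred by filtering a stochastic reaction network (SRN). The standard numerical tool is the sequential importance resampling particle filter (SIRPF) [11]. When a static parameter is appended to the state, resampling eventually leaves a single parameter value. The regularized particle filter (RPF) avoids this degeneracy by perturbing the parameters with artificial noise [11, 15]. The resulting error has been hard to quantify for finitely many particles [12].

Fang, Gupta and Khammash [9] constructed RPFs for SRNs with Gaussian noise of variance proportional to $1/M$, where $M$ is the number of particles. They proved convergence at every fixed time. They keep the variance constant in time so that degeneracy is prevented permanently. A fixed-time theorem cannot assess this choice, because it also holds for the SIRPF. Regularization is meant for long observation records, so the relevant question is whether the RPF converges uniformly in time.

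Existing results do not settle this. The classical time-uniform bounds [8, 14] require mixing, which is lost in the parameter coordinate as the noise vanishes. Crisan and Míguez [6] obtain uniform convergence for a nested filter, assuming that the parameter posterior forgets its initial law uniformly. Carmier, Kyrgyzov and Cournède [3] study a linear Gaussian model with the Monte Carlo error neglected, and find an error floor that vanishes with the noise. Chen, Gerber, Andrieu and Douc [5] prove consistency of the exact filter under artificial dynamics that vanish with time, and leave the growth of the particle error open.

In this paper we answer the question for finite-state networks with a scalar parameter. We first find the exponential order, including its logarithmic factor, of the time the particles need to cross a valley of the likelihood. The crossing cost depends on the width of the valley, so the true parameter need not be the most stable one. This yields a sharp horizon of validity for the RPF. It also yields a mass-action example in which the long-run estimate is the upper endpoint of the prior interval, however far that is from the truth. The failure is caused by the regularization, since we also show that the SIRPF converges uniformly in time.

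Comparing the costs of rare transitions is the method of Freidlin and Wentzell [10]. Cerf [4] used it to show that large enough genetic algorithms with deterministic fitness select the global maximum. Azizian et al. [1] used it to show that stochastic gradient descent need not. Valley crossing by a lone lineage is familiar in population genetics [2, 16]. The mechanism here alternates short excursions of a lone lineage with misleading stretches of data. To our knowledge, its exponent and the resulting failure of the RPF are new.

Section 2 introduces the model. Section 3 describes the RPF and states the main results. Section 4 gives the example, and Section 5 concludes. The proofs are in the appendix.

## 2. Preliminary

### 2.1. Notations

We write $\mu(f)$ for the integral of $f$ against $\mu$. A prime on a function, or the symbol $\partial$, denotes differentiation in the parameter. For a matrix, $|\cdot|$ is the largest absolute entry.

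### 2.2. Stochastic reaction networks

An SRN with reaction vectors $\zeta_j$, propensities $\lambda_j$ and parameter $\kappa$ is the Markov chain
$$X(t)=X(0)+\sum_j\zeta_jR_j\Big(\int_0^t\lambda_j(\kappa,X(s))\,ds\Big),$$
where the $R_j$ are independent unit Poisson processes.

**Assumption 1.** The parameter lies in $\Theta=[\kappa_-,\kappa_+]$, and the propensities are $C^2$ in $\kappa$. The chain lives on a finite set $\mathsf X$, on which it is irreducible for every $\kappa\in\Theta$.

The unit-time transition matrix $P_\kappa$ is then $C^2$ in $\kappa$, and its entries are at least some $\epsilon>0$.

### 2.3. Filtering problems for SRNs

We observe $Y_t=h(X(t))+W_t$ for $t=1,2,\dots$, where the $W_t$ are independent standard Gaussian vectors. The prior $\pi_0$ on $\Theta\times\mathsf X$ has a parameter marginal with support $\Theta$ and variance $\mathcal V$. The exact filter $\pi_t$ is the posterior law of $(\kappa,X(t))$ given $Y_1,\dots,Y_t$.

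Let $\mathbb E_\kappa$ refer to the stationary model with parameter $\kappa$, and let $L_n(\kappa)$ be its likelihood for $Y_1,\dots,Y_n$.

**Assumption 2** (identifiability and positive Fisher information). For all $p\ne q$ in $\Theta$,
$$\liminf_n\frac1n\mathbb E_p\log\frac{L_n(p)}{L_n(q)}>0,\qquad \liminf_n\frac1n\mathbb E_p\big(\partial\log L_n(p)\big)^2>0.$$

**Remark 1.** It suffices that some bounded vector function of $(Y_1,Y_2)$ has a stationary mean that is injective in $\kappa$ with nonvanishing derivative. Its partial sums are sub-Gaussian with variance proxy $O(n)$. The two conditions then follow from the Donsker–Varadhan and Cramér–Rao inequalities.

Assumptions 1 and 2 are in force throughout. Under $\mathbb P$, the data come from a fixed $\kappa^*\in\Theta$ and an arbitrary initial state. The limiting log-likelihood
$$\mathcal L(\kappa)=\lim_n\frac1n\mathbb E\log\frac{L_n(\kappa)}{L_n(\kappa^*)}$$
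exists and is $C^1$ (Section A.1). It is negative except at $\kappa^*$.

## 3. Regularized particle filter (RPF) for SRNs

### 3.1. Constructing the RPF

We study the exact-simulation filter of [9]. The particles $(\kappa^j_0,x^j_0)$, $j\le M$, are drawn independently from $\pi_0$. The step from $t$ to $t+1$ is as follows.

1. *Sampling.* Draw $\tilde x^j\sim P_{\kappa^j_t}(x^j_t,\cdot)$ and set $w_j\propto\exp(-|Y_{t+1}-h(\tilde x^j)|^2/2)$.
2. *Output.* Set $\bar\pi_{M,t+1}=\sum_jw_j\delta_{(\kappa_t^j,\tilde x^j)}$.
3. *Resampling.* Use multinomial or residual resampling. In the latter, which is the choice in [9], particle $j$ gets $\lfloor Mw_j\rfloor$ copies. The remaining places are filled by independent draws with probabilities proportional to the fractional parts.
4. *Artificial evolution.* Independently replace each parameter $\kappa$ by a draw from $\mathcal N(\kappa,\sigma^2)$ conditioned on $\Theta$, where $\sigma=C_\eta\sqrt{\mathcal V/M}$.

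The RPF has a fixed $C_\eta>0$, and the SIRPF has $C_\eta=0$. We call $\{\kappa^j_t\}_j$ the *cloud* and denote its extreme points by $\kappa_t^{\min}$ and $\kappa_t^{\max}$.

### 3.2. Long-time convergence of RPFs

The relevant exponent is
$$\mathcal E=\sigma^{-4/5}(\log M)^{1/5}=(C_\eta^2\mathcal V)^{-2/5}M^{2/5}(\log M)^{1/5}.$$

**Theorem 1** (crossing times). *Let $C_\eta>0$ and $\kappa_-<a<b\le\kappa_+$. For large $M$, the following hold uniformly in the initial hidden state and the initial particles. In (i) and (ii), assume $b<\kappa_+$ and $\mathcal L'<0$ on $[a,b]$.*

*(i) Let $\chi=\max_{[a,b]}|\partial P_\kappa|$. If $\kappa_0^{\max}\le a$, then for all $T\geq1$,*
$$\mathbb P(\kappa_t^{\max}>b\text{ for some }t\le T)\le T\exp\big(-c_*(b-a)\chi^{1/5}\mathcal E\big).$$
*The constant $c_*>0$ depends only on positive lower bounds for $\epsilon$ and $\min_{[a,b]}|\mathcal L'|/\chi$.*

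*(ii) If $\kappa_0^{\max}\le b$, then $\mathbb P(\kappa_t^{\max}\le a\text{ for some }t\le M^2)\geq1/2$.*

*(iii) Whatever the shape of $\mathcal L$, if $\kappa_0^{\max}\le b$, then*
$$\mathbb P(\kappa_t^{\max}\le a\text{ for some }t\le M^2)\geq\exp\big(-C_*(b-a)\mathcal E\big).$$
*The constant $C_*$ depends only on $h$, $\epsilon$ and the restriction of $P$ to a compact interval $I$ containing a neighborhood of $[a,b]$ in $\Theta$.*

*The mirror statements hold for $\kappa^{\min}$.*

Part (i), together with repeated trials of the mirror image of (iii), shows that crossing $[a,b]$ against the likelihood takes a time between $e^{c\mathcal E}$ and $e^{C\mathcal E}$ with probability tending to one.

**Remark 2.** The exponent has a simple heuristic explanation, in which cost means minus the logarithm of a probability. One lineage can move a distance $\delta$ against the slope in $n$ steps at cost $\delta^2/(\sigma^2n)+\delta n$. This is at best $\delta^{3/2}/\sigma$. A misleading stretch of $(\log M)/\delta$ observations then lets that lineage replace all the other particles. Repeating this $1/\delta$ times costs
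$$\delta^{1/2}/\sigma+(\log M)/\delta^2,$$
whose minimum has order $\mathcal E$. This is much less than the cost $1/\sigma$ for one lineage to cross the whole valley.

**Definition.** A *well* is an interval $[a,b]\subset\Theta$, $a<b$, such that $\mathcal L'(a)>0$ unless $a=\kappa_-$, and $\mathcal L'(b)<0$ unless $b=\kappa_+$. It is *simple*, with *mode* $\kappa^\circ$, if $\mathcal L'$ has finitely many zeros in it and $\mathcal L$ increases on $[a,\kappa^\circ]$ and decreases on $[\kappa^\circ,b]$.

**Theorem 2** (convergence). *Let $\phi$ be continuous on $\Theta\times\mathsf X$. Then*
$$\lim_{M\to\infty}\ \sup_{1\le t\le T_M}\mathbb E\,|\bar\pi_{M,t}(\phi)-\pi_t(\phi)|^2=0$$
*in each of the following cases:*

*(a) $C_\eta>0$ and $\log T_M=o(\mathcal E)$;*

*(b) $C_\eta>0$, $T_M=\infty$, and $\Theta$ is a simple well;*

*(c) $C_\eta=0$ and $T_M=\infty$.*

A *reparametrization* is a smooth change of variable $\kappa=\psi(\theta)$ with $\psi'>0$, after which the artificial noise is added to $\theta$. It leaves the statistical model and the exact filter unchanged.

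**Theorem 3** (failure). *For every well there are a reparametrization and a constant $C$ such that, for every $C_\eta>0$,*
$$\lim_{M\to\infty}\ \inf_{t\geq e^{C\mathcal E}}\mathbb P(\text{the cloud at time }t\text{ lies in the well})=1.$$
*If the well is simple, it may be replaced in this formula by any neighborhood of its mode.*

The well need not contain $\kappa^*$, and no condition is placed on its height. Theorems 2 and 3 give the following characterization.

**Corollary.** *Suppose $\mathcal L'$ has finitely many zeros. The RPF converges uniformly in time in every parametrization if and only if $\kappa^*$ is the only local maximum of $\mathcal L$.*

### 3.3. Hyperparameter tuning

Changing $C_\eta$ multiplies all the exponents in Theorem 1 by the same factor. It therefore changes the time scale of the failure in Theorem 3 but cannot remove it. By Theorem 2(a), training on a fixed horizon, as in [9], will not reveal the failure when $M$ is large.

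## 4. An example: two-site modification

Consider one molecule with two identical sites. An enzyme at unknown concentration $\kappa$ adds and removes a modification, which is also lost spontaneously. With $S_i$ denoting the molecule with $i$ modified sites, the mass-action network is
$$S_0\ \underset{1+\kappa}{\overset{4\kappa}{\rightleftharpoons}}\ S_1\ \underset{2+2\kappa}{\overset{2\kappa}{\rightleftharpoons}}\ S_2 .$$
Only $S_1$ is fluorescent, so $h$ is its indicator. The prior of $\kappa$ is uniform on $[1/10,\kappa_+]$, and the artificial noise is added to $\kappa$ itself.

**Theorem 4.** *This network satisfies Assumptions 1 and 2. There is a constant $C$ such that, for all sufficiently large $\kappa_+$, every $\kappa^*\in[1/8,1/4]$, every $C_\eta>0$ and every $r>0$,*
$$\lim_{M\to\infty}\ \inf_{t\geq e^{C\mathcal E}}\mathbb P(\kappa_t^{\min}\geq\kappa_+-r)=1.$$

Thus the parameter estimate tends to $\kappa^*$ if $M\to\infty$ before $t\to\infty$, and to $\kappa_+$ in the opposite order. These values of $\kappa^*$ have positive prior probability. Hence the prior-averaged convergence proved in [9] is not uniform in time either.

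## 5. Conclusion

For the networks considered here, the RPF is reliable up to times $\exp(o(M^{2/5}(\log M)^{1/5}))$, and this order is sharp. Beyond it, the limit can depend on the coordinate in which the noise is added. Keeping the particles distinct therefore does not ensure long-run accuracy.

The results are asymptotic in $M$, and the failure times are very long. We have not matched the constants in Theorem 1, so we do not identify the winning well in an arbitrary model. The convergence results for several parameters or unbounded state spaces also remain open.

## Appendix A. The proofs of Theorems 1–4

We first remove the effect of the hidden state by weighting each particle with its likelihood for the future data (A.1 and A.2). We then show that the cloud is narrow outside an event of very small probability (A.3). A narrow cloud has a soft minimum that drifts toward higher likelihood, which gives Theorem 1(i) and (ii) (A.4). The strategy of Remark 2 gives (iii) (A.5). The remaining theorems follow by comparing costs (A.6).

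Set
$$\delta=(\sigma\log M)^{2/5},\qquad H=\frac{\log M}{\delta},\qquad\text{so that}\qquad\sigma^2H^2=\delta^3,\quad\mathcal E=\frac H\delta .$$
Up to logarithmic factors, $\delta$, $H$ and $\mathcal E$ have orders $M^{-1/5}$, $M^{1/5}$ and $M^{2/5}$.

Unless further dependence is indicated, $c,C>0$ depend only on $\epsilon$ and on a bound for $|\partial P|$ over the parameter interval in question. We always take $M$ above a threshold, which may depend on all fixed quantities, including $C_\eta$ and second derivatives. The hidden state and the particles form a Markov chain. Estimates that are uniform in its initial state can therefore be applied at stopping times.

### A.1. Estimates for the likelihood

For an observation sequence $y$, let $g_t(x)\propto\exp(-|y_t-h(x)|^2/2)$, normalized by $\sum_xg_t(x)=1$. The first lemma is a standard forgetting estimate; compare [13, 17].

**Lemma 1.** *There are $u_t(\kappa,x)\in[\epsilon,1]$ and $l_t(\kappa)\in[\log\epsilon,0]$ with*
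$$P_\kappa(g_tu_t)=e^{l_t}u_{t-1}.\tag{1}$$
*The pair $(u_{t-1},l_t)$ is a fixed function of $(y_t,y_{t+1},\dots)$. Its $\kappa$-derivative is bounded by $C$ and is Lipschitz, uniformly in $y$. Changing the observations from time $t+k$ on changes $l_t$ and $l_t'$ by at most $Ce^{-ck}$.*

*Put $S_n=\sum_{t=1}^nl_t$. Up to a term independent of $\kappa$, the difference $\log L_n-S_n$ and its derivative are bounded uniformly in $n$ and $y$.*

*Proof.* Fix $T$ and put $u_T=1$. Define $e^{l_t}=\sum_xg_tu_t$, and define $u_{t-1}$ by (1). The stated ranges follow from $P_\kappa\geq\epsilon$.

The map $\log u_t\mapsto\log u_{t-1}$ ignores additive constants. Its Jacobian is $\Pi-\mathbf 1v^\top$, where $v=e^{-l_t}g_tu_t$ is a probability vector and
$$\Pi(x,x')=\frac{P_\kappa(x,x')v(x')}{(P_\kappa v)(x)}\geq\epsilon v(x').$$
It therefore contracts the oscillation seminorm by $1-\epsilon$. Its first and second partial derivatives in $(\kappa,\log u_t)$ are bounded uniformly in $g_t$.

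Differentiating the recursion once or twice gives linear recursions with the same contraction and bounded source terms. Subtracting two copies of the once-differentiated recursion gives one with exponentially small source terms. All bounds thus hold uniformly in $T$, and we let $T\to\infty$.

For $T=n$, the quantity $u_0(\kappa,x)e^{\sum_tl_t}$ is the expectation of $\prod_{t\le n}g_t(X(t))$ given $X(0)=x$. Forgetting now gives the last claim. ∎

It follows that $\mathcal L$ exists and that $\mathcal L'$ is the stationary mean of $l_1'$.

**Lemma 2.** *For every initial state and every $\theta\in\mathbb R$,*
$$\mathbb E\exp\big(\theta(S_n'(\kappa)-n\mathcal L'(\kappa))\big)\le\exp(C|\theta|+C\theta^2n).$$
*The same holds with the derivatives replaced by difference quotients between two parameters.*

*Proof.* Let $\mathcal G_t$ be generated by the states and observations up to time $t$. Lemma 1 and geometric mixing of $X$ give
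$$\mathbb E[S_n'\mid\mathcal G_t]=S_t'+(n-t)\mathcal L'+O(1),\qquad 0\le t\le n.\tag{2}$$
This martingale has bounded increments, so Azuma's inequality applies. For difference quotients, average over $\kappa$ and use Jensen's inequality. ∎

Because the noise is Gaussian, every nonempty open set of $k$ consecutive observations has conditional probability bounded below, whatever the past. The next lemma uses this fact, and its constants may depend on the points involved.

**Lemma 3.** *(a) Every $\kappa\in\Theta$ has a neighborhood $U$, an integer $k$ and a nonempty open set $\mathcal Y$ such that $S_k'\le-1$ on $U$ whenever $(y_1,\dots,y_k)\in\mathcal Y$. The same holds with $S_k'\geq1$.*

*(b) For $p\ne q$ there is $K$ such that, for large $M$, some $n\le K\log M$ satisfies*
$$\mathbb P\big(|S_n(p)-S_n(q)|\geq10\log M\big)\geq M^{-0.01}$$
*for every initial state.*

*Proof.* (a) Under $\mathbb E_\kappa$, the score $\partial\log L_k(\kappa)$ has mean zero and, for large $k$, second moment at least $ck$. By Lemmas 1 and 2, its fourth moment is at most $Ck^2$. Its first absolute moment is therefore at least $c\sqrt k$, so it takes values of that size with both signs. Take $k$ large and use continuity and Lemma 1.

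(b) By Assumption 2, for large $k$ the function $\log(L_k(p)/L_k(q))$ exceeds $ck$ on one open set and is below $-ck$ on another. Fix such a $k$, large compared with the error in (2). Let $n$ be a multiple of $k$ and put $Z=S_n(p)-S_n(q)$.

By the integrated form of (2), the increments of $\mathbb E[Z\mid\mathcal G_{ik}]$ are bounded and have conditional variance at least $c$. Hence $V=e^{\theta(Z-\mathbb EZ)}$ satisfies $\mathbb EV\geq ce^{c\theta^2n}$ for $|\theta|\le1$. Lemma 2 gives $\mathbb EV^2\le Ce^{C\theta^2n}$.

Choose the sign of $\theta$ so that $\theta\,\mathbb EZ\geq0$. The Paley–Zygmund inequality yields
$$\mathbb P\big(|Z|\geq c|\theta|n-C/|\theta|\big)\geq ce^{-C\theta^2n}.$$
Take $n\sim20\log M/(c|\theta|)$ with $|\theta|$ small and fixed. ∎

### A.2. Estimates for the particles, given the observations

Let $\mathbb P_y$ be the law of the particles given the whole observation sequence, and let $(\mathcal F_t)$ be their filtration. Since $h$ is not constant, we may assume that no $g_t$ is constant.

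Let $\mu_t$ be the empirical measure of the particles $(\kappa^j_t,x^j_t)$. Put
$$\bar g_{t+1}=\frac1M\sum_jg_{t+1}(\tilde x^j),\qquad G_n=\prod_{t=1}^n\bar g_t\le1.$$
A *family* consists of the descendants of a set of time-zero particles. Let $\Delta_n$ be the largest parameter distance between a particle at a time $t\le n$ and its time-zero ancestor.

Let $(\kappa_t)$ be a single chain following the artificial evolution, and let $x_{t+1}\sim P_{\kappa_t}(x_t,\cdot)$. Both resampling schemes give particle $j$ an average of $Mw_j$ copies. Induction therefore gives the usual first-moment formula [7]: for a function $F\geq0$ of the ancestral parameter path,
$$\mathbb E_y[G_n\mu_n(F)]=\frac1M\sum_j\mathbb E^{\kappa_0^j,x_0^j}\Big[F(\kappa_0,\dots,\kappa_n)\prod_{t=1}^ng_t(x_t)\Big].\tag{3}$$
Since $\log P_\kappa(x,x')$ is Lipschitz, for every $p$ we have
$$\mathbb E\Big[\prod_{t=1}^ng_t(x_t)\,\Big|\,\kappa_0,\dots,\kappa_n\Big]=\exp\Big(S_n(p)+O\Big(1+\sum_{t<n}|\kappa_t-p|\Big)\Big).\tag{4}$$

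The single chain satisfies
$$\mathbb P\Big(\max_{t\le n}|\kappa_t-\kappa_0|>x\Big)\le Cn^2e^{-cx^2/(\sigma^2n)}.\tag{5}$$
Indeed, a rise by $x$ requires either one step larger than $x/3$, or a rise by $x/3$ during which the chain stays at distance $x/3$ or more from $\kappa_-$. At such points, truncation at $\kappa_-$ multiplies the positive exponential moments of a step by at most $1+Ce^{-x^2/(18\sigma^2)}$. Truncation at $\kappa_+$ decreases them. Chernoff's bound applies, and falls are symmetric.

Define
$$\nu_t(f)=\frac{\mu_t(u_tf)}{\mu_t(u_t)},\qquad\bar l_{t+1}=\log\nu_t(e^{l_{t+1}}),\qquad A_{t+1}(f)=\frac{\bar g_{t+1}\,\mu_{t+1}(u_{t+1}f)}{\mu_t(u_t)\,e^{\bar l_{t+1}}}.$$
Then $\nu_{t+1}(f)=A_{t+1}(f)/A_{t+1}(1)$. By (1) and the Lipschitz continuity of $u_{t+1}$, every family $\mathcal A$ satisfies
$$\mathbb E_y[A_{t+1}(1_{\mathcal A})\mid\mathcal F_t]=\nu_t\big(e^{l_{t+1}-\bar l_{t+1}}1_{\mathcal A}\big)\big(1+o(M^{-1/4})\big).\tag{6}$$

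Given the $\tilde x^j$, the numerator of $A_{t+1}(f)$ is an average of $M$ independent bounded terms. Its conditional mean is again such an average, and the denominator is at least $\epsilon^2$. Two applications of Hoeffding's lemma give, conditionally on $\mathcal F_t$,
$$\mathbb E_ye^{\theta(A_{t+1}(f)-\mathbb E_yA_{t+1}(f))}\le e^{C\theta^2\|f\|_\infty^2/M}.\tag{7}$$

Call a step *regular* if $|A_{t+1}(1)-1|\le M^{-1/4}$. By (6) and (7), this fails with conditional probability at most $e^{-c\sqrt M}$. If the first $n$ steps are regular, telescoping gives
$$\log G_n=\sum_{t=1}^n\bar l_t+O(1+nM^{-1/4}).\tag{8}$$

**Lemma 4.** *Let the initial cloud have diameter at most $D$, where $D\geq M^{-1/4}$. For $x\le D$ and $n\le M$,*
$$\mathbb P_y(\Delta_n>x)\le M^5\exp\Big(CDn-\frac{cx^2}{\sigma^2n}\Big)+Me^{-c\sqrt M}.$$

*Proof.* Fix $p$ in the initial cloud. Suppose $t$ is the first time with $\Delta_t>x$ and all steps are regular. Then (8) gives $G_t\geq ce^{S_t(p)-CDt}$.

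Let $F$ indicate the paths whose displacement first exceeds $x$ at time $t$. On this event $\mu_t(F)\geq1/M$. By (3)–(5),
$$\mathbb E_y[G_t\mu_t(F)]\le Cn^2e^{S_t(p)+CDt-cx^2/(\sigma^2n)}.$$
Apply Markov's inequality and sum over $t$. ∎

For a family $\mathcal A$, put $z_t=M\nu_t(1_{\mathcal A})$ and $\hat z=MA_{t+1}(1_{\mathcal A})$. The weighted size $z_t$ is within a factor $1/\epsilon$ of the number of members, and $z_{t+1}=\hat z/A_{t+1}(1)$.

**Lemma 5.** *Suppose $\mathcal A$ has $k\geq1$ members at time $t$. Conditionally on $\mathcal F_t$:*

*(a) $\operatorname{Var}\hat z\le Ck$;*

*(b) $\mathbb E_y|\hat z-\mathbb E_y\hat z|\geq c\sqrt k$ if $k\le M^{1/3}$;*

*(c) for each fixed $k$, the family leaves no offspring with probability at least $c_k>0$.*

*Proof.* Write $g=g_{t+1}$ and $\bar g=\bar g_{t+1}$.

(a) Given the $\tilde x^j$, the variable $\hat z$ is a sum of independent terms. Their second moments total at most $C\bar g^2\sum_{j\in\mathcal A}g(\tilde x^j)/\bar g\le Ck$. Its conditional mean is a sum of $k$ independent bounded terms.

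(b) We use the following consequence of the fourth-moment bound. If $Z$ is a sum of independent, uniformly bounded variables with total variance $v\geq c$, then $\mathbb E|Z-a|\geq c\sqrt v$ for every constant $a$.

Suppose $\min g\le(\epsilon/2)\max g$. Since $u_{t+1}\in[\epsilon,1]$, each of the $k$ terms of $\mathbb E_y[\hat z\mid\tilde x]$ has variance at least $c$. Jensen's inequality gives the claim.

Otherwise, let $x_-$ minimize $g$. With probability at least $c$, every state holds at least $\epsilon M/2$ of the $\tilde x^j$, and $x_-$ holds at least $\epsilon k/2$ members of $\mathcal A$. On this event $m_-=g(x_-)/\bar g$ lies in $[c,1)$. Either scheme then makes at least $cM$ independent random draws. Each selects $\mathcal A$ with probability between $ck/M$ and $Ck/M$, and then contributes at least $c$ to $\hat z$. The conditional variance is at least $ck$, and the claim follows.

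(c) With probability at least $\epsilon^k/2$, all members move to $x_-$ and every state holds at least $\epsilon M/2$ particles. Then $m_-<1$, so the members receive no deterministic copies. The fractional parts sum to at least $m_-\epsilon M/2$. Under either scheme, each of at most $M$ draws thus selects $\mathcal A$ with probability at most $2k/(\epsilon M)$. ∎

The next lemma says that if a less likely family survives, a more likely one must often be small.

**Lemma 6.** *Let $p$, $q$ and the initial cloud lie in an interval of length $D$. Let $M^{-1/4}\le\rho\le D$, $B\geq1$ and $R>0$. Let the families $\mathcal A$ and $\mathcal B$ start within $\rho$ of $p$ and $q$, and let $z_t$ be the weighted size of $\mathcal A$.*

*Outside an event of $\mathbb P_y$-probability at most $2e^{-R}$, the following holds. If $\mathcal B$ is alive at time $n$, $\Delta_n\le\rho$, and all $n$ steps are regular, then*
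$$S_n(p)-S_n(q)\le C\Big(D\sum_{t<n}\frac B{z_t+B}+\rho n+\frac nB\Big)+2R+3\log M.\tag{9}$$

*Proof.* Apply (3), (4) and Markov's inequality to the paths staying within $2\rho$ of $q$. Survival gives these paths mass at least $1/M$. With (8), outside probability $e^{-R}$,
$$\sum_{t\le n}\bar l_t\le S_n(q)+C\rho n+R+\log M+C.\tag{10}$$

Put $\xi_t=l_{t+1}(p)-\bar l_{t+1}$. While $\Delta_t\le\rho$, we have $|\xi_t|\le CD$, and (6) shows that $\hat z$ has conditional mean $\bar z=z_te^{\xi_t+O(\rho)}$. The second-order expansion of $1/(\hat z+B)$ and Lemma 5(a) give
$$\mathbb E_y\Big[\frac1{\hat z+B}\,\Big|\,\mathcal F_t\Big]\le\frac1{\bar z+B}\Big(1+\frac{\operatorname{Var}\hat z}{(\bar z+B)B}\Big)\le\frac{e^{C/B}}{\bar z+B}.$$
By convexity, $z_te^{\xi_t}+B\geq(z_t+B)\exp(\xi_tz_t/(z_t+B))$. Consequently
$$\frac{z_0+B}{z_n+B}\exp\sum_{t<n}\Big(\frac{\xi_tz_t}{z_t+B}-C\rho-\frac CB\Big)$$
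is a supermartingale if it is set to zero once a step is irregular or $\Delta_n>\rho$. Since $z_n\le M$, outside probability $e^{-R}$,
$$\sum_{t<n}\frac{\xi_tz_t}{z_t+B}\le C\rho n+\frac{Cn}B+R+\log(M+1).$$
Add (10) and use $|\xi_t|\le CD$. ∎

### A.3. The width of the cloud

Put $N=\lfloor M^{0.45}\rfloor$.

**Lemma 7.** *For every $r>0$ and every initial condition, with probability at least $1-\exp(-M^{0.42})$ we have $\Delta_N\le r$ and the cloud at time $N$ has diameter at most $r$.*

*Proof.* Fix $p\ne q$ and take $K$ and $n$ from Lemma 3(b). We use Lemma 6 with $D=\kappa_+-\kappa_-$ and $R=\log M$. Choose constants $\rho$, $B$ and $z^*$ with
$$CK(DB/z^*+\rho+1/B)<5.$$

Consider families starting within $\rho$ of $p$ and $q$. Suppose $|S_n(p)-S_n(q)|\geq10\log M$. By (9), if both survive, $\Delta_n\le\rho$ and all steps are regular, then the favored family has $z_t\le z^*$ for some $t<n$. This holds outside probability $2/M$. At the first such time, Lemma 5(c) kills that family with probability bounded below. Averaging over $y$ gives a constant $c'>0$ with
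$$\mathbb P(\text{both survive to time }n,\ \Delta_n\le\rho)\le1-c'M^{-0.01}.$$

Now start the families within $\rho/2$ of $p$ and $q$, and apply this bound to successive blocks of length $n$. The probability that both survive to time $N$ and $\Delta_N\le\rho/2$ is at most $\exp(-M^{0.43})$.

Cover the compact set $\{|p-q|\geq r/2\}$ by finitely many products of these neighborhoods. By Lemma 4, outside probability $\exp(-M^{0.49})$, the displacement $\Delta_N$ is below $r/4$ and below every radius in the cover. A diameter larger than $r$ at time $N$ then requires one of these pairs of families to survive. ∎

From here through Section A.4, we are in the setting of Theorem 1(i). Multiplying the parameter by $\chi$ replaces $(b-a,\sigma,\chi)$ by $(\chi(b-a),\chi\sigma,1)$ and preserves $(b-a)\chi^{1/5}\mathcal E$. We may therefore assume $\chi=1$.

Choose a compact neighborhood $I$ of $[a,b]$, interior to $\Theta$, on which $|\partial P|\le2$ and $\mathcal L'\le-s$. Here $s$ is half the given lower bound for $|\mathcal L'|$. Constants now depend only on $\epsilon$ and $s$.

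**Lemma 8.** *There are constants $\epsilon_1,D_0\in(0,1)$ and $K_0,K\geq1$ with the following property. Suppose the cloud starts in $[p,p+D]\subset I$, where $K\delta\le D\le D_0$. Put $n=\lceil H/D\rceil$. With probability at least $1-e^{-cH}$,*
$$\Delta_n\le K_0\sqrt{\delta^3/D}\le\epsilon_1D/4,$$
*and the diameter at time $n$ is at most $(1-\epsilon_1/2)D$.*

*Proof.* For $x=K_0\sqrt{\delta^3/D}$ we have $x^2/(\sigma^2n)\geq K_0^2H/2$. Lemma 4 gives the first inequality when $K_0$ is large. The second holds if $K$ is chosen large after $\epsilon_1$.

Put $\rho=\epsilon_1D$. Let $\mathcal A$ and $\mathcal B$ descend from the particles within $\rho$ of $p$ and $p+D$. If either family is extinct at time $n$, the diameter is at most $D-\rho+2\Delta_n\le D-\rho/2$. We may thus assume that both survive and that all steps are regular.

By Lemma 2, $S_n(p)-S_n(p+D)\geq sDn/2$ outside probability $e^{-cH}$. Apply (9) with $B=1/\rho$ and $R=sH/32$. For small $\epsilon_1$ it gives
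$$\sum_{t<n}\frac B{z_t+B}\geq c_1n.$$
Hence at least $c_1n/2$ times $t<n$ satisfy $z_t\le Z/D$, where $Z=2/(c_1\epsilon_1)$. We show that $\mathcal A$ is unlikely to survive so many such times.

Let $\gamma=\Gamma D$ and $\varphi(z)=1-\exp(-\gamma\min(z,Z/D))$. Put $\tilde\gamma=\gamma/(1-M^{-1/4})$, so that $\varphi(z_{t+1})\le1-e^{-\tilde\gamma\hat z}$ on a regular step.

Suppose $0<z_t\le Z/D$ and $\Delta_t\le\rho$. The family has at most $M^{1/3}$ members. By (6), Lemma 5(b) and $e^x\geq1+x+x_+^2/2$,
$$\mathbb E_y[e^{-\tilde\gamma\hat z}\mid\mathcal F_t]\geq e^{-\gamma z_t}(1-CD\gamma z_t)(1+c\gamma^2z_t).$$
Choose $\Gamma\geq4C/c$, and then $D_0$ so small that $c\Gamma^2ZD_0\le1$. The right side is at least $e^{-\gamma z_t}(1+c\gamma^2z_t/2)$. Since $\varphi(z_t)\le\gamma z_t\le\Gamma Z$, there is $c_2>0$ with
$$\mathbb E_y[\varphi(z_{t+1});\text{ regular}\mid\mathcal F_t]\le e^{-c_2D}\varphi(z_t).$$
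If instead $z_t>Z/D$, then $\varphi(z_t)$ is already maximal.

It follows that $\varphi(z_n)\exp(c_2D\,\#\{t<n:z_t\le Z/D\})$, killed as in Lemma 6, is a supermartingale. Survival implies $\varphi(z_n)\geq cD$. The event under consideration therefore has probability at most $(C/D)e^{-c_1c_2H/2}$. ∎

### A.4. Proving Theorem 1(i) and (ii)

Fix $r\le\min(D_0,(b-a)/8)$ with $[a-2r,b+3r]\subset I$.

**Lemma 9.** *There is $K_2\geq1$ with the following property. Suppose the initial diameter is at most $r$ and $m=\kappa_0^{\max}\in[a,b+2r]$. Let $\tau$ be the first time that $|\kappa_t^{\max}-m|\geq K_2\delta$. With probability at least $1-e^{-cH}$, we have $\tau\le M$ and the exit is downward.*

*Proof. Step 1: narrowing the cloud.* Apply Lemma 8 successively with $D=r(1-\epsilon_1/2)^i$, until $D$ reaches its last value that is at least $K\delta$. This ends at a deterministic time $t_1\le CH/\delta\le M/2$. The displacement bounds form a geometric series with sum at most $K_1\delta$, for a constant $K_1$.

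Then repeat Lemma 8 with this last value of $D$, which is at most $2K\delta$. Outside probability $e^{-cH}$,
$$\kappa_t^{\max}\le m+K_1\delta\quad(t\le t_1\wedge\tau),\qquad\kappa_t^{\max}-\kappa_t^{\min}\le4K\delta\quad(t_1\le t\le\tau\wedge M).\tag{11}$$

Put $K_2=K_1+4K+2$, $K_3=K_2+4K+1$ and $J=[m-K_3\delta,m+K_3\delta]$. If $\tau\le t_1$, the exit is downward. Otherwise, from $t_1$ until just before $\tau\wedge M$, the cloud lies in $J$ at distance at least $\delta$ from its ends. The estimates below are stopped when this property fails. We also discard the event that an artificial step before time $M$ exceeds $\delta$. Its probability is at most $e^{-\sqrt M}$.

*Step 2: absorbing misleading data.* Put $\Lambda=H/(400K_3)$ and
$$\alpha_{t_1}=0,\qquad\alpha_{t+1}=\max\Big(0,\ \alpha_t+\max_Jl_{t+1}'\Big).$$
Thus $\alpha_t$ is the largest sum of the terms $\max_Jl_i'=l_i'(m)+o(1)$ over a time interval ending at $t$. Apply Lemma 2 with a small fixed $\theta>0$, using $\mathcal L'(m)\le-s$. It gives $\max_{t\le M}\alpha_t\le\Lambda$ outside probability $CM^2e^{-c\Lambda}$. Fix such a $y$.

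Let $f_\beta(\kappa)=e^{-\beta(\kappa-m)}1_J(\kappa)$ and
$$Q_t=\frac{\nu_t(f_{\alpha_t+\Lambda})}{\nu_t(f_{\alpha_t})}.$$
The soft minimum $m-\Lambda^{-1}\log Q_t$ lies between $\kappa_t^{\min}$ and $\kappa_t^{\max}$.

Write $\alpha=\alpha_{t+1}$. The functions $e^{l_{t+1}(\kappa)-(\alpha-\alpha_t)\kappa}$ and $e^{-\Lambda\kappa}$ are both nonincreasing on $J$. Chebyshev's association inequality gives
$$\frac{\nu_t(e^{l_{t+1}}f_{\alpha+\Lambda})}{\nu_t(e^{l_{t+1}}f_\alpha)}\geq Q_t.\tag{12}$$

*Step 3: artificial noise and sampling error.* For $0\le\beta\le2\Lambda$, completing the square in the Gaussian kernel gives
$$\mathbb E_y[A_{t+1}(f_\beta)\mid\mathcal F_t]=\nu_t\big(e^{l_{t+1}-\bar l_{t+1}}f_\beta\big)\exp\big(\tfrac12\sigma^2\beta^2+o(\sigma^2\Lambda^2)\big).\tag{13}$$
Indeed, the tilted step has mean $-\beta\sigma^2$ and variance $\sigma^2$. Since $u_{t+1}$ has a Lipschitz derivative, its mean changes by a quantity of order $\sigma^2\Lambda$. Truncation contributes at most $e^{-\sqrt M}$.

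On $J$ we have $M^{-0.005}\le f_\beta\le M^{0.005}$. Let $e_t$ and $\tilde e_t$ be the relative deviations of $A_{t+1}(f_{\alpha+\Lambda})$ and $A_{t+1}(f_\alpha)$ from their conditional means. By (7), they are centered and sub-Gaussian with variance proxy $CM^{-0.98}$. Outside probability $\exp(-M^{0.3})$, all of them are at most $M^{-1/3}$ in absolute value. As $\sigma^2\Lambda^2\geq M^{-0.6}$, equations (12) and (13) give
$$\log Q_{t+1}-\log Q_t\geq\tfrac14\sigma^2\Lambda^2+e_t-\tilde e_t.$$

Apply the maximal inequality to the exponential supermartingale of $-H\sum(e_t-\tilde e_t)$, noting that $HM^{-0.98}=o(\sigma^2\Lambda^2)$. Outside probability $e^{-H}$,
$$\log Q_t\geq\log Q_{t_1}-1+(t-t_1)\sigma^2\Lambda^2/8,\qquad t_1\le t\le\tau\wedge M.$$
Together with (11) and $1/\Lambda\le\delta$, this yields
$$\kappa_t^{\max}\le m+(K_2-1)\delta-(t-t_1)\sigma^2\Lambda/8.$$
An upward exit is impossible. Since $M\sigma^2\Lambda\to\infty$, a downward exit occurs before time $M$. ∎

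*Proof of Theorem 1(i).* By Lemma 7 and the Gaussian tail bound, the following hold outside probability $3T\exp(-M^{0.42})$:

- $\kappa_t^{\max}\le a+r$ for $t\le N$;
- the diameter is at most $r$ for $N\le t\le T$;
- no artificial step up to time $T$ exceeds $\delta$.

On this event, exceeding $b$ requires an excursion of $\kappa^{\max}$ that starts in $(a+r,a+r+\delta]$ at some time $t\in(N,T]$ and passes $b$ before returning to $a+r$ or below.

Fix $t$. Let $\tau_0=t$, and let $\tau_1,\tau_2,\dots$ be the successive exit times of Lemma 9. With $c$ as in that lemma, put $\beta=c\mathcal E/(4K_2)$ and $V_i=\exp(\beta\kappa^{\max}_{\tau_i})$. Set $V_i=0$ once $\tau_i>T$, the maximum has left $[a,b]$, or one of the last two properties has failed. Since
$$e^{-\beta K_2\delta}+e^{-cH}e^{\beta(K_2+1)\delta}\le1,$$
the sequence $V_i$ is a supermartingale.

The excursion has $\kappa_{\tau_i}^{\max}\geq b-r$ for some $i$ before it passes $b$. Its probability is therefore at most $e^{-\beta(b-a)/2}$. Sum over $t$ and use $\mathcal E=o(M^{0.42})$. ∎

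*Proof of Theorem 1(ii).* By Lemma 7, with probability tending to one the cloud at time $N$ has diameter at most $r$ and maximum at most $b+r$. Then apply Lemma 9 $O(1/\delta)$ times. ∎

### A.5. Proving Theorem 1(iii)

Here $I$ is the interval in (iii), and constants may depend on $h$, $\epsilon$ and $P|_I$. Cover $I$ by finitely many neighborhoods from Lemma 3(a). Choose $r\le b-a$ so small that every subinterval of $I$ of length $r$ lies in one of them, and $[a-2r,b+2r]\cap\Theta\subset I$. In the next two lemmas, $p\in[a-r,b+r]\cap\Theta$.

**Lemma 10.** *Suppose the cloud has diameter at most $r$ and minimum $p$. With probability at least $e^{-CH}$, it lies in $[p-\delta,p+\delta]$ at a specified time $n\le CH$.*

*Proof.* Take $k$ and $\mathcal Y$ for a neighborhood containing the cloud, and put $n=k\lceil12H\rceil$. With probability at least $e^{-CH}$, all $n/k$ blocks of observations lie in $\mathcal Y$. For such $y$, we have $S_n'\le-n/k$ on that neighborhood.

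Let $\rho=\delta/(8Ck)$, with $C\geq1$ as in (4). Call a particle at time $n$ *bad* if its ancestor exceeded $p+\delta/2$ or its lineage moved by more than $\rho$. By (3)–(5),
$$\mathbb E_yG_n\geq cM^{-1}e^{S_n(p)-C\rho n},$$
$$\mathbb E_y[G_n\mu_n(\text{bad})]\le Ce^{S_n(p)-\delta n/(2k)+C\rho n}+e^{-c\mathcal E}.$$
Since $\delta n/(4k)\geq3\log M$ and $n=o(\mathcal E)$, the second expectation is $o(M^{-1}\mathbb E_yG_n)$. One bad particle has mass $1/M$, and $G_n\le1$. Hence
$$\mathbb P_y(\text{no bad particle})\geq\mathbb E_yG_n-M\,\mathbb E_y[G_n\mu_n(\text{bad})]\geq\tfrac12\mathbb E_yG_n\geq e^{-CH}.\qquad∎$$

**Lemma 11.** *Suppose the cloud lies in $[p-\delta,p+\delta]$. With probability at least $e^{-CH}$, there is a time $t\le n=\lceil\mathcal E\rceil$ at which $\kappa_t^{\min}\le p-3\delta$ and the diameter is at most $C\delta$.*

*Proof.* Fix $y$. Let $F$ indicate the paths that stay in $[p-7\delta,p+\delta]$ and end below $p-3\delta$ at time $n$.

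The single chain follows such a path with probability at least $e^{-31H}$. To see this, give an untruncated Gaussian walk the drift $-5\delta/n$. By the Sparre Andersen theorem and the Gaussian maximal inequality, its centered part stays in $[-\delta,0]$ with probability at least $c/\sqrt n$. Removing the drift costs a factor of at least $\exp(-30\delta^2/(\sigma^2n))\geq e^{-30H}$. These paths remain in $\Theta$, where the truncated kernel dominates the Gaussian density.

By (3) and (4), the martingale
$$Z_t=e^{-S_n(p)}\,\mathbb E_y[G_n\mu_n(F)\mid\mathcal F_t]$$
satisfies $Z_0\geq e^{-CH}$ and $Z_t\le G_te^{-S_t(p)+CH}$.

For a large constant $K$, let $\vartheta$ be the first time that a step is irregular or a particle leaves $(p-3\delta,p+K\delta)$. If $\vartheta>n$, then $Z_n=0$. If all steps up to $\vartheta\le n$ are regular, (8) gives $Z_\vartheta\le e^{CKH}$. In every case $Z_\vartheta\le e^{Cn}$, so irregular steps contribute at most $ne^{Cn-c\sqrt M}$ to its mean. Optional stopping gives
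$$\mathbb P_y(\vartheta\le n,\text{ all steps up to }\vartheta\text{ are regular})\geq e^{-C(K+1)H}.$$

Lemma 4, with $D=K\delta$, gives
$$\mathbb P_y(\Delta_n>(K-2)\delta)\le M^5e^{CKH-c(K-2)^2H}+Me^{-c\sqrt M}.$$
For large $K$, this is less than half the preceding bound. On the remaining event, the exit is to the left and the diameter is at most $2K\delta$. ∎

*Proof of Theorem 1(iii).* By Lemma 7, with probability at least $1/2$ the cloud at time $N$ has diameter at most $r$ and maximum at most $b+r$. Until the maximum is at most $a$, apply Lemmas 10 and 11 alternately, starting with Lemma 10.

Each round lowers $p$ by at least $3\delta$, lasts at most $C\mathcal E$ steps, and succeeds with conditional probability at least $e^{-CH}$. At most $(b-a)/\delta$ rounds are needed, and $H/\delta=\mathcal E$. ∎

### A.6. Proving Theorems 2–4

**Lemma 12.** *Let $C_\eta\geq0$ and start the particles from the prior. For every small $r>0$ there is $n_M\asymp\log M$ such that, with probability tending to one, the cloud at time $n_M$ is within $r$ of $\kappa^*$. Moreover,*
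$$\lim_{t_0\to\infty}\limsup_{M\to\infty}\max_{t_0\le t\le n_M}\mathbb E\mu_t(|\kappa-\kappa^*|>r)=0.$$

*Proof.* Lemmas 1 and 2 and the Borel–Cantelli lemma show that, almost surely,
$$(S_t-S_t(\kappa^*))/t\to\mathcal L\quad\text{uniformly on }\Theta.\tag{14}$$
By Fatou's lemma and dominated convergence, it suffices to work under $\mathbb P_y$ for such $y$. Put $4\omega=-\max_{|\kappa-\kappa^*|\geq r/2}\mathcal L$ and $n_M=\lceil2\log M/\omega\rceil$.

Up to time $n_M$, the single chain moves by more than $M^{-1/3}$ with probability at most $\exp(-M^{0.3})$. Thus (3), (4) and (14) give, for $t\le n_M$,
$$\mathbb E_yG_t\le C_yM^{0.01}e^{S_t(\kappa^*)},\qquad\mathbb E_y[G_t\mu_t(|\kappa-\kappa^*|>r)]\le C_ye^{S_t(\kappa^*)-3\omega t}.\tag{15}$$

Let $\mathcal A$ descend from the particles within a small constant $\rho$ of $\kappa^*$, and put $U_t=G_t\mu_t(u_t1_{\mathcal A})$. With probability tending to one, $U_0\geq c_\rho$, $\Delta_{n_M}\le\rho$, and $G_t\le M^{0.1}e^{S_t(\kappa^*)}$ for all $t\le n_M$.

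If $\nu_t(1_{\mathcal A})\geq M^{-1/4}$, then (6) and (7) give $U_{t+1}\geq U_te^{l_{t+1}(\kappa^*)-C\rho}$ outside probability $e^{-c\rho^2\sqrt M}$. Choose $C\rho\le\omega/20$. Since $\nu_t(1_{\mathcal A})\geq U_t/G_t$, the condition persists by induction up to $n_M$.

Hence $G_t\geq U_t\geq c_\rho e^{S_t(\kappa^*)-\omega t}$ for all $t\le n_M$, on an event of probability tending to one. By (15), the expectation of $\mu_t(|\kappa-\kappa^*|>r)$ on this event is $O(e^{-2\omega t})$. At $t=n_M$ this is $o(1/M)$. ∎

**Lemma 13.** *Let $a<b\le\bar b$, $0<2C_1<c_1$ and $T=\lceil e^{2C_1\mathcal E}\rceil$. Assume the following two bounds.*

- *From any state with $\kappa^{\max}\le\bar b$, the event $\{\kappa^{\max}\le a\}$ occurs within $M^3$ steps with probability at least $e^{-C_1\mathcal E}$.*
- *From any state with $\kappa^{\max}\le a$, the level $b$ is exceeded within $n$ steps with probability at most $ne^{-c_1\mathcal E}$.*

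*Then the probability that $\kappa^{\max}\le\bar b$ throughout $[t,t+T]$, but $\kappa^{\max}>b$ somewhere in $[t+T,t+2T]$, tends to zero uniformly in $t$.*

*Proof.* This probability is at most $(1-e^{-C_1\mathcal E})^{\lfloor T/M^3\rfloor}+2Te^{-c_1\mathcal E}$. ∎

**Remark 3.** Consider a simple well with right endpoint $\bar b$ and mode $\kappa^\circ<\bar b$. Lemma 13 applies with $b$ arbitrarily close to $\kappa^\circ$ and $C_1$ arbitrarily small.

Indeed, choose $[a,b]$ just to the right of $\kappa^\circ$ with $\mathcal L'<0$ on it, and take $c_1$ from Theorem 1(i). Cover $\bar b$ and the zeros of $\mathcal L'$ in $[a,\bar b]$ by finitely many intervals of small total length. Cross these by Theorem 1(iii) with $I=\Theta$, and cross the intervals between them by Theorem 1(ii).

*Proof of Theorem 2.* We first show that, for every $r>0$,
$$\lim_{t_0\to\infty}\limsup_{M\to\infty}\sup_{t_0\le t\le T_M}\mathbb E\mu_t(|\kappa-\kappa^*|>r)=0.\tag{16}$$
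In case (c), this is Lemma 12, because the set of parameter values can only shrink.

In cases (a) and (b), we treat the right side of $\kappa^*$; the left is symmetric. If $\kappa^*<\kappa_+$, the mean value theorem gives an interior interval $[a,b]\subset(\kappa^*,\kappa^*+r)$ on which $\mathcal L'<0$. Apply Lemma 12 with radius less than $a-\kappa^*$, and then Theorem 1(i). This covers all times up to $e^{c\mathcal E}$ for some $c>0$, which proves (16) in case (a). In case (b), Remark 3 with $\bar b=\kappa_+$ and $2C_1<c$ covers all later times.

It remains to pass from (16) to the filter. Let $\Phi_{t,k}$ denote $k$ exact filtering steps using $Y_{t-k+1},\dots,Y_t$. Each normalizing constant is at least $\epsilon$. For fixed $k$, induction with Hoeffding's inequality and $\sigma\to0$ therefore shows that
$$\bar\pi_{M,t}(\phi)-(\Phi_{t,k}\mu_{t-k})(\phi)\to0$$
in probability, uniformly in $t\geq k$ and in $y$. Taking $k=t$ and using the law of large numbers for $\mu_0$ handles bounded $t$.

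For large $t$, both $\mu_{t-k}$ and $\pi_{t-k}$ concentrate their parameter mass near $\kappa^*$, by (16) and (14). For fixed $k$, moving that mass exactly to $\kappa^*$ has a vanishing effect on the images under $\Phi_{t,k}$ evaluated at $\phi$, uniformly in $y$. With the parameter fixed, the minorization of $\Pi$ in Lemma 1 shows that any two initial laws give values within $2\|\phi\|_\infty(1-\epsilon)^k$. Let $M$, $t_0$ and $k$ tend to infinity in this order. ∎

*Proof of Theorem 3.* Let the well be $[a,b]$, and suppose $b<\kappa_+$. Choose $\rho<(b-a)/8$ with $\mathcal L'<0$ on $[b-4\rho,b]$. For $w\geq1$, choose $\psi$ such that

- $\psi'=1$ wherever $\psi\geq b-2\rho$;
- $\psi'=1/w$ wherever $\psi\in[b-4\rho,b-3\rho]$.

The new model satisfies Assumptions 1 and 2. We describe its positions in the original coordinate.

By Theorem 1(iii), the maximum reaches $b-\rho$ or below from any state at a cost independent of $w$. This is because the model to the right of $b-2\rho$ has only been translated. Part (ii) then takes the maximum to $b-4\rho$ or below. The first hypothesis of Lemma 13 thus holds with $\bar b=\kappa_+$ and with $C_1$ independent of $w$ and $C_\eta$.

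On the stretched interval, the length is multiplied by $w$, while $\chi$ and $\mathcal L'$ are divided by $w$. Theorem 1(i) gives the second hypothesis with $c_1=c'w^{4/5}$, where $c'>0$ is independent of $w$ and $C_\eta$. Choose $w$ with $c_1>2C_1$. Then $\kappa^{\max}\le b$ throughout $[t-T,t]$ with probability tending to one, uniformly in $t\geq2T$.

If $a>\kappa_-$, make the mirror construction near $a$. The two prescriptions concern disjoint sets, so one $\psi$ satisfies both. This proves the first assertion. For a simple well, apply Remark 3 on each side of the mode, with a smaller value of $C_1$. ∎

*Proof of Theorem 4.* The two sites evolve independently. Each has stationary occupancy and unit-time correlation
$$\mathsf p=\frac{2\kappa}{1+3\kappa},\qquad\mathsf q=e^{-(1+3\kappa)}.$$
Thus $P_\kappa$ is a polynomial in $(\mathsf p,\mathsf q)$, and its entries are at least $0.01$ for all $\kappa\geq1/10$.

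The stationary means of $1-2h(X(1))$ and $(1-2h(X(1)))(1-2h(X(2)))$ are
$$m_1=(2\mathsf p-1)^2,\qquad m_2=\big(m_1+(1-m_1)\mathsf q\big)^2.$$
Hence $\mathsf q=(\sqrt{m_2}-m_1)/(1-m_1)$, so $\kappa$ is a smooth function of $(m_1,m_2)$. These are also the means of $f(Y_1)$ and $f(Y_1)f(Y_2)$, for a suitable multiple $f$ of $\operatorname{sign}(1/2-y)$. Remark 1 gives Assumption 2.

The proof of Lemma 1 applies to the two coordinates $(\mathsf p,\mathsf q)$, including at $\mathsf q=0$. It shows that the limiting log-likelihood has partial derivatives $\mathcal L_{\mathsf p}$ and $\mathcal L_{\mathsf q}$ that are bounded and jointly continuous in $(\mathsf p,\mathsf q,\kappa^*)$.

At $\mathsf q=0$, the candidate model has independent observations. Their law is a mixture of $\mathcal N(0,1)$ and $\mathcal N(1,1)$, with weight $v=2\mathsf p(1-\mathsf p)$ on the latter. The expected log-density is strictly concave in $v$. It is maximal at the true stationary weight, which is at most $20/49$ when $\kappa^*\le1/4$.

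As $\kappa\to\infty$, we have $(\mathsf p,\mathsf q)\to(2/3,0)$. There $v=4/9>20/49$ and $dv/d\mathsf p<0$, so $\mathcal L_{\mathsf p}(2/3,0)>0$. Also $\mathsf p'=2/(1+3\kappa)^2$, while $\mathsf q'$ is exponentially small. Hence there is $\kappa_1>1$ such that, uniformly in $\kappa^*\in[1/8,1/4]$,
$$\mathcal L'(\kappa)\geq c\kappa^{-2},\qquad c\kappa^{-2}\le|\partial P_\kappa|\le C\kappa^{-2}\qquad(\kappa\geq\kappa_1).$$

Let $\kappa_+>4\kappa_1$ and use the mirror form of Theorem 1. Part (iii), with $I=[1/10,\kappa_1+1]$, brings the minimum to $\kappa_1$ or above. Part (ii) then brings it to $\kappa_+/2$ or above. This has probability at least $e^{-C_1\mathcal E}$, with $C_1$ independent of $\kappa_+$, $\kappa^*$ and $C_\eta$.

On $[\kappa_+/4,\kappa_+/2]$, the ratio $\min\mathcal L'/\chi$ is bounded below independently of $\kappa_+$. Part (i) therefore holds with
$$c_1\geq c\,\kappa_+(\kappa_+^{-2})^{1/5}=c\,\kappa_+^{3/5}.$$
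For large $\kappa_+$ this exceeds $2C_1$, and Lemma 13 places the cloud in $[\kappa_+/4,\kappa_+]$. This is a simple well with mode $\kappa_+$, so Remark 3 completes the proof. ∎
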